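# A Short Proof of the Approximation Bounds for Average-Case Graph Search with Non-Uniform Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target vertex is hidden in a connected graph $G$ on $n$ vertices. Querying a vertex $v$ costs $c(v)\ge 0$, whatever the target is, and either finds the target or names the component of $G-v$ in which it lies. Given nonnegative vertex weights, we look for a strategy of least weighted average cost. Szyfelbein (2025) obtained a $(4+\epsilon)$-approximation for trees in $O(n^4/\epsilon^2)$ time and an $O(\sqrt{\log n})$-approximation for general graphs. We derive both results from one short charging lemma. On trees no separator algorithm is needed: always querying the vertex of least cost per unit of weight that it is guaranteed to eliminate gives a $4$-approximation in $O(n^2)$ time. On general graphs, an $f_n$-approximation for Min-Ratio Vertex Cut gives a $16f_n$-approximation. As in the original work, the ratio $O(\sqrt{\log n})$ then follows from the cut algorithm of Feige, Hajiaghayi and Lee.

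## 1 Introduction

Binary search extends from paths to any connected graph $G$. A *query* to a vertex $v$ tells the searcher either that $v$ is the hidden *target* $x$, or which component of $G-v$ contains $x$. The search continues inside that component and ends when $x$ itself is queried. A strategy is described by a *decision tree* $D$ on the vertices of $G$, and the queries made for the target $x$ form the path $Q_G(D,x)$ from the root of $D$ to $x$.

Every vertex has a *query cost* $c(v)$, which does not depend on the target, and a *weight* $w(v)$, which measures how often it is the target. The *Graph Search Problem* asks for a decision tree minimizing

$$c_G(D)=\sum_{x\in V(G)}w(x)\sum_{q\in Q_G(D,x)}c(q).$$

Szyfelbein [10] showed that the problem is NP-hard on trees and proved two approximation theorems. For trees, the ratio is $4+\epsilon$ and the running time is $O(n^4/\epsilon^2)$. For general graphs, the ratio is $(12+4\sqrt5)f_n$, where $f_n$ is the approximation ratio of an algorithm for the Min-Ratio Vertex Cut Problem. We give a simpler proof of both theorems.

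### 1.1 Motivations

The search model is closely related to elimination trees and to hierarchical clustering, and its applications are surveyed in [10]. Our interest is in how little is needed to approximate it.

The proof for trees in [10], which is retained in the later paper [11], splits every subproblem with a balanced separator. To find one, it develops a pseudopolynomial dynamic program and rounds the weights to obtain a bicriteria approximation scheme. General graphs are handled by a second argument, which includes a case analysis for grouping components. Both arguments decompose the optimal solution into levels.

We drop the requirement of balance. The *gain* of a set of queries is the weight that it is guaranteed to eliminate, and it suffices to choose sets of small cost per unit of gain. On a tree the gain is at most the sum of the gains of single vertices, so a single vertex is an optimal choice. This observation replaces the dynamic program and the rounding altogether. On a general graph, a random bipartition relates the gain to the min-ratio objective.

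The charging behind our main lemma is due to Charikar and Chatziafratis [2] and Cohen-Addad et al. [3], who used it for hierarchical clustering. The version of [2] was carried over to vertex queries in [10]. What we add is the formulation through gains, which covers both theorems at once, and the resulting single-vertex algorithm for trees.

### 1.2 Organization of the paper and our results

Section 2 fixes the notation and proves the main lemma: choosing sets whose cost per unit of gain is within a factor $\rho$ of the minimum yields a $4\rho$-approximation.

Section 3 achieves $\rho=1$ on trees. This gives a $4$-approximation in $O(n^2)$ time (Theorem 1), and hence the $(4+\epsilon)$-approximation of [10].

Section 4 achieves $\rho=4f_n$ on general graphs. This gives the ratio $16f_n$ (Theorem 3), in place of $(12+4\sqrt5)f_n\approx 20.9f_n$. The only external result we use is the bound $f_n=O(\sqrt{\log n})$ of [6], on which [10] also relies.

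Appendix A discusses related work.

## 2 Notions and Preliminaries

Costs and weights are nonnegative integers, and running times count arithmetic operations. We identify an induced subgraph with its vertex set, and write $c(S)$ and $w(S)$ for the total cost and weight of a set $S$. For $S\subseteq H$, the family of components left after deleting $S$ from $H$ is denoted by $H-S$. The *candidate set* at any moment of a search consists of the vertices that may still be the target. It is always connected.

### 2.1 Decision trees

A decision tree for a connected graph $G$ consists of a root $r\in G$ and, below it, one decision tree for each component in $G-r$.

> **Graph Search Problem (GSP)**
>
> **Input:** A connected graph $G$ on $n$ vertices, with costs $c$ and weights $w$.
>
> **Output:** A decision tree $D$ for $G$ with the least value of $c_G(D)$. We call this value $\mathtt{OPT}(G)$.

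Let $G_{D,v}$ consist of $v$ and its descendants in $D$. This is the candidate set when $v$ is queried, and exactly these targets pay for that query. Therefore

$$c_G(D)=\sum_{v\in G}c(v)\,w(G_{D,v}). \tag{1}$$

We need one more property of decision trees:

$$\text{every nonempty connected } K\subseteq G \text{ contains a vertex } v \text{ with } K\subseteq G_{D,v}. \tag{2}$$

To see this, take a deepest node $v$ with $K\subseteq G_{D,v}$. If $v\notin K$, then $K$ lies in a single component of $G_{D,v}-v$, and the corresponding child of $v$ contradicts the choice of $v$.

### 2.2 Cuts and gains

A *vertex cut* of a graph $H$ is a partition $(A,S,B)$ of its vertices, with empty parts allowed, such that no edge joins $A$ to $B$.

> **Min-Ratio Vertex Cut Problem**
>
> **Input:** A graph $H$ with costs $c$ and weights $w$, where $w(H)>0$.
>
> **Output:** A vertex cut with the least value of
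> $$\alpha_{c,w}(A,S,B)=\frac{c(S)}{w(A\cup S)\,w(B\cup S)}.$$
> We call this value $\alpha_{c,w}(H)$. A cut with zero denominator has ratio $\infty$.

For a connected graph $H$, the *gain* of a set $S\subseteq H$ is

$$g_H(S)=w(H)-\max_{K\in H-S}w(K),$$

where the maximum of an empty family is $0$. We write $g_H(v)$ for $g_H(\{v\})$. A nonempty set $S\subseteq H$ is *$\rho$-efficient* in $H$ if

$$c(S)\,g_H(X)\le\rho\, g_H(S)\,c(X)\qquad\text{for every }X\subseteq H. \tag{3}$$

For positive gains, this says that $S$ minimizes the cost per unit of gain up to a factor of $\rho$.

### 2.3 Efficient sets and the basic bound

Both of our algorithms run the following procedure, starting with $H=G$. They differ only in the first step.

> **Algorithm 1.** $\mathtt{DecisionTree}(H)$
>
> 1. Choose a nonempty set $S_H\subseteq H$.
> 2. While the target has not been found and the candidate set contains a vertex of $S_H$, query such a vertex.
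> 3. For each $K\in H-S_H$, continue with $\mathtt{DecisionTree}(K)$ on the branch whose candidate set is $K$.

A target in $S_H$ is found in Step 2. If the target lies in $K\in H-S_H$, no query of Step 2 splits $K$, so that step ends with the candidate set $K$. Thus the procedure defines a decision tree $D$. The sets $S_H$ are nonempty and disjoint, so there are at most $n$ calls. In the call on $H$, each target in $H$ pays at most $c(S_H)$. Summing over all calls,

$$c_G(D)\le\sum_H w(H)\,c(S_H). \tag{4}$$

**Lemma 1.** *If $S_H$ is $\rho$-efficient in $H$ for every call, then $c_G(D)\le4\rho\cdot\mathtt{OPT}(G)$.*

*Proof.* Let $D^*$ be an optimal decision tree and let $a(v)=w(G_{D^*,v})$. For a call on $H$, put

$$X_H=\{v\in H: w(H)\le2a(v)\}.$$

By (2), every $K\in H-X_H$ contains a vertex $v$ with $w(K)\le a(v)$, and $a(v)<w(H)/2$ because $v\notin X_H$. Hence $w(H)\le2g_H(X_H)$, and (3) gives

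$$w(H)\,c(S_H)\le2\rho\,g_H(S_H)\,c(X_H). \tag{5}$$

Now fix a vertex $v$. The calls containing $v$ form a chain of nonincreasing weight, and those with $v\in X_H$ form a final segment $H_1\supset\dots\supset H_m$ of this chain. Put $H_{m+1}=\emptyset$. Since $H_{i+1}\in H_i-S_{H_i}$ for $i<m$, the definition of the gain yields

$$\sum_{H:\,v\in X_H}g_H(S_H)\le\sum_{i=1}^m\bigl(w(H_i)-w(H_{i+1})\bigr)=w(H_1)\le2a(v). \tag{6}$$

We conclude that

$$c_G(D)\le2\rho\sum_{v\in G}c(v)\sum_{H:\,v\in X_H}g_H(S_H)\le4\rho\sum_{v\in G}c(v)\,a(v)=4\rho\cdot\mathtt{OPT}(G),$$

where the first inequality combines (4) and (5), the second is (6), and the equality is (1). ∎

## 3 Searching in Trees

On a tree, a set gains no more than its vertices gain separately.

**Lemma 2.** *If $H$ is a tree and $X\subseteq H$, then $g_H(X)\le\sum_{v\in X}g_H(v)$.*

*Proof.* Let $K_v$ be a heaviest component in $H-v$, or the empty set if $H=\{v\}$. Let $I$ consist of the vertices of $H$ that lie in $K_v$ for every $v\in X$. The set $I$ avoids $X$. As an intersection of subtrees of a tree, it is empty or connected, so its weight is at most $\max_{K\in H-X}w(K)$. Therefore

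$$g_H(X)\le w(H\setminus I)\le\sum_{v\in X}w(H\setminus K_v)=\sum_{v\in X}g_H(v).\qquad∎$$

### 3.1 How to choose the next query

**Theorem 1.** *The GSP on trees has a $4$-approximation algorithm running in $O(n^2)$ time.*

*Proof.* Run Algorithm 1 with $S_H=\{q\}$, where $q$ minimizes $c(v)/g_H(v)$ among the vertices of positive gain. If there is no such vertex, $q$ is arbitrary. In both cases $c(q)\,g_H(v)\le g_H(q)\,c(v)$ for every $v\in H$. By Lemma 2, every $X\subseteq H$ satisfies

$$c(q)\,g_H(X)\le\sum_{v\in X}c(q)\,g_H(v)\le g_H(q)\,c(X).$$

So $\{q\}$ is $1$-efficient, and Lemma 1 gives the ratio $4$.

To find $q$, root $H$ anywhere and compute the weights of all rooted subtrees. The components in $H-v$ are the subtrees of the children of $v$ and, unless $v$ is the root, the complement of the subtree of $v$. All gains are thus available in $O(|H|)$ time, and there are at most $n$ calls. ∎

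## 4 Searching in General Graphs

Here we keep the algorithm of [10], which recurses on approximate min-ratio vertex cuts. Such cuts are supplied by the following theorem.

**Theorem 2 (Feige, Hajiaghayi and Lee [6]).** *For an $n$-vertex graph $H$ with costs $c$ and weights $w$, where $w(H)>0$, one can find in polynomial time a vertex cut of ratio at most $O(\sqrt{\log n})\cdot\alpha_{c,w}(H)$.*

To use it, we compare the denominator of the ratio with the gain.

**Lemma 3.** *Let $H$ be connected and $X\subseteq H$.*

1. *Every vertex cut $(A,X,B)$ satisfies $w(A\cup X)\,w(B\cup X)\le w(H)\,g_H(X)$.*
2. *Some vertex cut $(A,X,B)$ satisfies $w(A\cup X)\,w(B\cup X)\ge w(H)\,g_H(X)/4$.*

*Proof.* A heaviest component in $H-X$ (the empty set if $X=H$) lies within one side of the cut, say $A$. Then $w(B\cup X)\le g_H(X)$ and $w(A\cup X)\le w(H)$, which proves the first claim.

For the second, put each component in $H-X$ into $A$ or $B$ by an independent fair coin. Fix $x\in H$. The vertices $y\in H$ that do not share a component of $H-X$ with $x$ have total weight at least $g_H(X)$. For each such $y$, the events $x\in A\cup X$ and $y\in B\cup X$ are independent, and each has probability at least $1/2$. Hence

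$$\mathbb E\bigl[w(A\cup X)\,w(B\cup X)\bigr]\ge\sum_{x\in H}w(x)\,\frac{g_H(X)}4=\frac{w(H)\,g_H(X)}4,$$

and some outcome is at least the expectation. ∎

**Theorem 3.** *Suppose that the Min-Ratio Vertex Cut Problem has a polynomial-time algorithm with approximation ratio $f_n$ on graphs with at most $n$ vertices. Then the GSP has a polynomial-time $16f_n$-approximation algorithm. In particular, by Theorem 2, it has an $O(\sqrt{\log n})$-approximation algorithm.*

*Proof.* We run Algorithm 1 and show how to choose a $4f_n$-efficient set in each call. If $w(H)=0$, all gains vanish and $S_H=H$ satisfies (3).

Otherwise, let $(A,S_H,B)$ be the cut returned by the assumed algorithm on $H$. Its ratio is finite, because the ratio of $(\emptyset,H,\emptyset)$ is. The first part of Lemma 3 then shows that $g_H(S_H)>0$, so $S_H\ne\emptyset$. Condition (3) is trivial for sets $X$ of zero gain. For every other $X\subseteq H$,

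$$\frac{c(S_H)}{w(H)\,g_H(S_H)}\le\alpha_{c,w}(A,S_H,B)\le f_n\cdot\alpha_{c,w}(H)\le\frac{4f_n\,c(X)}{w(H)\,g_H(X)},$$

where the first and last inequalities are the two parts of Lemma 3. Thus $S_H$ is $4f_n$-efficient, and Lemma 1 gives the ratio $16f_n$. There are at most $n$ calls, each taking polynomial time. ∎

## 5 Conclusions and further work

Both approximation theorems of [10] follow from one greedy principle: query a set of nearly minimum cost per unit of gain. On trees a best set is a single vertex, found in linear time. On general graphs an approximate min-ratio vertex cut provides a good one.

The factor $4$ in Lemma 1 comes from losing a factor of $2$ in each of (5) and (6). With uniform positive costs, the rule of Theorem 1 queries a weighted centroid, which is known to give a $2$-approximation [1]. It would be interesting to know whether an equally simple algorithm achieves a ratio below $4$ on trees with arbitrary costs.

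## A Related work

**Vertex queries, average-case cost.** The closest works are [10] and its extension [11]. The problem formulation, identity (1), the recursive form of Algorithm 1 and the use of min-ratio vertex cuts all come from [10]. Up to the treatment of ties, our set $X_H$ is the separator that [10] extracts from the optimal decision tree at level $w(H)/2$. We do not revisit the hardness results of these papers or the target-dependent costs of [11]. Their approximation scheme for balanced separators is bypassed here, not reproved.

**Edge queries, average-case cost.** Dasgupta [5] introduced the corresponding objective for hierarchical clustering and analysed recursive sparsest cut. Charikar and Chatziafratis [2] and Cohen-Addad et al. [3] showed that the recursion loses only a constant factor, the former through levels and the latter by charging individual edges. The proof of Lemma 1 adapts this charging to vertices and gains. Lemma 2 is a vertex counterpart of the folklore fact that a tree has a sparsest cut consisting of one edge.

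**Greedy ratio rules.** Choosing a test by its progress per unit of cost is a standard approach to decision trees; see [8], and [4] for a different model of graph search. For min-sum set cover, the greedy rule also has ratio $4$ [7]. The random bipartition in Lemma 3 is the usual averaging argument for large cuts, and a similar count of separated pairs appears in [9].
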